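# Sharp Wasserstein Exponents for Degenerate Diffusion Stein Discrepancies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion Stein discrepancy $S$ is built from a matrix field $m$. The Wasserstein guarantees of Gorham, Duncan, Vollmer and Mackey apply when $m$ is invertible. We determine what is lost when it is not. For bracket-generating coefficients with a polynomial weight at infinity, the critical exponent in $W_1\le CS^\alpha$ is $(1+\lambda)/(2+\lambda)$, where $\lambda$ is the critical negative moment of an explicit function of the brackets. This exponent is an average under the target and can exceed the one suggested by subelliptic estimates. For each rank $2\le k<d$, we find the best modulus attainable in $\mathbb R^d$, up to constants. Rank two gives an exponent above $1/2$ in every dimension, while rank one gives at most $1/(d-1)$. A single singular point already rules out a near-linear bound.

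## 1. Introduction

Let $P$ be a distribution on $\mathbb R^d$, $d\ge2$, whose positive density $p$ is known up to a constant, and let $Q$ be a weighted sample meant to approximate it. Gorham, Duncan, Vollmer and Mackey [1] score $Q$ by the discrepancy
$$S_m(Q)=\sup_{\|g\|\le1}|\mathbb E_Q\mathcal T_mg|,\qquad \mathcal T_mg=p^{-1}\operatorname{div}(p\,m\,g).$$
Here $m=a+c$ is the sum of the covariance and stream coefficients of a diffusion that preserves $P$. For smooth, fast-coupling diffusions with nondegenerate noise, they bound the $L^1$ Wasserstein distance by $W_1(Q,P)\le CS_m\log(1/S_m)$ when $S_m$ is small [1, Thm. 7]. For constant $m$ they prove a cube-root bound [1, Thm. 6]. Both sets of hypotheses force $m$ to be invertible everywhere.

The definition of $S_m$ requires no such thing, and low rank has a practical appeal. If $m$ has $k$ nonzero columns, the spanner algorithm of [1, 2] solves $k$ linear programs instead of $d$, and it reads only $k$ directional derivatives of $\log p$ at each sample point. We therefore ask: *exactly how much Wasserstein control does a degenerate coefficient lose?*

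Our first contribution is a formula for the critical exponent in $W_1\le CS_m^\alpha$. It applies, after weighting by a power of $1+|x|^2$, to every polynomial coefficient satisfying Hörmander's bracket condition, and to many others. The rank and the bracket structure may vary from point to point.

Our second contribution identifies the best coefficient of each rank $2\le k<d$. Its modulus is of exact order $S^{r/(2r-1)}$, where $r$ is the least step at which the free nilpotent Lie algebra on $k$ generators has dimension at least $d$. Two linear programs thus suffice for a square-root bound in any dimension.

Our third contribution is a converse to the near-linear bound of [1]: it fails by a power if $m$ loses rank at even one point.

Two constructions underlie these results. One solves the Stein equation by averaging over random compositions of flows. The other uses the same compositions to build samples that the discrepancy barely detects. Section 2 states the results, Section 3 works out examples, and Section 4 discusses related work. The proofs are in the appendices.

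**Notation.** Let $\langle x\rangle=(1+|x|^2)^{1/2}$, and let $|E|$ be the Lebesgue measure of a set $E$. We write $\|g\|$ for the maximum of $\sup|g|$, $\sup|\nabla g|$ and the Lipschitz constant of $\nabla g$, and $\|g\|_{\mathcal B}$ for the same norm on a ball $\mathcal B$. The unit ball of $\|\cdot\|$ is the classical Stein set. The flow of a vector field $X$ is $e^{tX}$. For a word $I=(j_1,\dots,j_n)$, put $|I|=n$ and $X_I=[X_{j_1},[X_{j_2},\dots,X_{j_n}]]$. Constants $c,C>0$ may change between lines. They may depend on $d$, the target and the coefficient, but never on the sample.

## 2. Stein's method with a degenerate coefficient

### 2.1. Targets and coefficients

**Definition 1 (Regular target).** $P$ is *regular* if $\nabla\log p$ is Lipschitz and $x\cdot\nabla\log p(x)\to-\infty$ as $|x|\to\infty$.

We assume throughout that $P$ is regular. This covers the distantly dissipative targets with Lipschitz score and all four examples of [1, Sec. 3]. Integrating the score along rays gives, for every $N$,
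$$p(tx)\le C_N\,t^{-N}p(x)\qquad(t\ge1,\ |x|\ge1).\tag{1}$$
In particular, $P$ has moments of all orders.

A *coefficient* is a smooth matrix field $m$ with columns $m_1,\dots,m_l:\mathbb R^d\to\mathbb R^d$. It acts on $g:\mathbb R^d\to\mathbb R^l$ by
$$\mathcal T_mg=\sum_j(m_j\cdot\nabla g_j+\beta_jg_j),\qquad\beta_j=p^{-1}\operatorname{div}(pm_j).$$
We require $|m|+|\beta|$ to be $P$-integrable. A cutoff argument then gives $S_m(P)=0$, as in [1, Prop. 3]. We consider only distributions $Q$ that integrate $|x|+|m|+|\beta|$. The *modulus* and the *exponent* of $m$ are
$$\omega_m(s)=\sup\{W_1(Q,P):Q\text{ finitely supported},\ S_m(Q)\le s\},$$
$$\alpha(m)=\sup\{\alpha:\omega_m(s)=O(s^\alpha)\text{ as }s\to0\}.$$

The functions $\mathcal T_mg$ with $\|g\|\le1$ are equicontinuous on compact sets and dominated by $C(|m|+|\beta|)$. Hence $S_m(Q_n)\to S_m(Q)$ whenever $Q_n\to Q$ weakly and $|m|+|\beta|$ is uniformly integrable. With $Q=P$, this shows that the discrepancy detects convergence. Applied to the empirical measures of a general $Q$, it shows that
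$$\omega_m(s)\ge W_1(Q,P)\quad\text{whenever } S_m(Q)<s.\tag{2}$$
Taking $Q=(1-\theta)P+\theta\delta_0$ gives $\alpha(m)\le1$.

Degeneracy will be measured by brackets. For vector fields $Y_1,\dots,Y_l$, an integer $r\ge1$ and $\delta\in(0,1]$, set
$$\Lambda_Y(x,\delta)=\min_{|\xi|=1}\ \sum_{|I|\le r}\delta^{|I|-1}\,|\xi\cdot Y_I(x)|.$$
Geometrically, $\delta\Lambda_Y(x,\delta)$ measures the thickness of the set reachable from $x$ in time $\delta$ along the fields [11].

**Definition 2 (Tame coefficient).** A coefficient $m_0$ with columns $Y_1,\dots,Y_l$ is *tame of step $r$* if there is $B\ge0$ such that $m_0$ and each of its derivatives are $O(\langle x\rangle^B)$, and $\Lambda_Y(x,1)\ge c\langle x\rangle^{-B}$.

Every polynomial matrix whose columns and their brackets span $\mathbb R^d$ at each point is tame. Indeed, Hilbert's basis theorem provides a uniform $r$, and a positive polynomial is bounded below by some $c\langle x\rangle^{-B}$ [18, Vol. II, App. A].

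**Definition 3 (Bracket index).** Let $Z\sim P$ and $U\sim\mathrm{Unif}(0,1)$ be independent. The *bracket index* of a tame $m_0$ is
$$\lambda=\sup\{t\ge0:\ \mathbb E\,\Lambda_Y(Z,U)^{-t}<\infty\}.$$

### 2.2. Lower bounding the discrepancy

Our first theorem, proved in Appendix B, needs neither invertibility nor a coupling rate.

**Theorem 4 (Wasserstein control from brackets).** *Let $m_0$ be tame of step $r$. There is $A_0$, independent of $P$, such that for $A\ge A_0$ the coefficient $m=\langle x\rangle^Am_0$ satisfies the following for $0<s\le1/2$.*

*(a) For each $0\le t<\lambda$,*
$$\omega_m(s)\le C_t\,\big(s\log(1/s)\big)^{(1+t)/(2+t)}.$$

*(b) If $r\ge2$, then $\omega_m(s)\le Cs^{r/(2r-1)}$.*

*Remark.* Some growth at infinity is unavoidable. Let $P$ be standard normal, and let $m$ have constant rank less than $d$, with $m$ and $\nabla m$ bounded. The bundle $\ker m^\top$ over $\mathbb R^d$ has a continuous unit section $n$, and Brouwer's theorem gives a point $x_R=Rn(x_R)$. There $\beta(x_R)=O(1)$. So $Q=(1-R^{-1})P+R^{-1}\delta_{x_R}$ has $S_m(Q)\to0$ and $W_1(Q,P)\to1$ as $R\to\infty$.

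### 2.3. Samples with small discrepancy

The exponent in Theorem 4(a) cannot be improved.

**Theorem 5 (Exact exponent).** *In the setting of Theorem 4,*
$$\alpha(m)=\frac{1+\lambda}{2+\lambda},$$
*where the right side is $1$ if $\lambda=\infty$.*

Informally, the formula arises as follows. Near $x$, a density can oscillate with wavelength $\epsilon=\delta\Lambda_Y(x,\delta)$ while its derivatives along the columns are only of size $1/\delta$. Per unit mass, this contributes $\epsilon$ to $W_1$ and $\epsilon^2/\delta=\epsilon\Lambda_Y$ to $S_m$. Using all locations with $\Lambda_Y\le\tau$ gives $W_1\approx\tau^{1+\lambda}$ and $S_m\approx\tau^{2+\lambda}$. Theorem 4 shows that concentrating mass at the worst locations cannot change this exponent.

The next result holds for arbitrary coefficients. Let $n_k(r)$ be the dimension of the free nilpotent Lie algebra of step $r$ on $k$ generators. For $2\le k<d$, put
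$$r(k,d)=\min\{r:n_k(r)\ge d\}.$$

**Theorem 6 (Obstructions from rank).** *Let $m$ be any coefficient. The following hold for all small $s$.*

*(a) If $\operatorname{rank}m<d$ at some point, then $\omega_m(s)\ge cs^{(d+2)/(d+3)}$.*

*(b) If $\operatorname{rank}m\le k$ on a nonempty open set, where $2\le k<d$, then $\omega_m(s)\ge cs^{r/(2r-1)}$ with $r=r(k,d)$.*

*(c) If $\operatorname{rank}m\le1$ everywhere, then $\omega_m(s)\ge cs^{1/(d-1)}$.*

Theorems 5 and 6 are proved in Appendices C and D.

## 3. Computing the exponent

### 3.1. Variable bracket structure

**Example 1 (Noise vanishing on a subspace).** Fix integers $j\ge1$ and $1\le n\le d$, and let $x'=(x_1,\dots,x_n)$. The covariance coefficient
$$m_0=\operatorname{diag}(1,\dots,1,|x'|^{2j})$$
is tame of step $2j+1$. Since $\partial_1^{2j}|x'|^{2j}=(2j)!$, we have $\Lambda_Y\ge c\min\{1,(|x'|+\delta)^{2j}\}$. The last component of $Y_I$ is a homogeneous polynomial in $x'$ of degree at least $2j+1-|I|$. Taking $\xi$ to be the last basis vector therefore gives a matching upper bound for $|x'|\le1$. Hence
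$$\lambda=\frac{n+1}{2j},\qquad\alpha(m)=\frac{2j+n+1}{4j+n+1}.$$
This exceeds the exponent $(2j+1)/(4j+1)$ given by the step alone. As $d$, $n$ and $j$ vary, every rational number in $(1/2,1)$ occurs.

**Example 2 (Heisenberg and Martinet fields).** In $\mathbb R^3$, take $Y_1=\partial_1$ and $Y_2=\partial_2+x_1^j\partial_3$, which have step $j+1$. Up to powers of $\langle x\rangle$, the function $\Lambda_Y$ is comparable to $\delta(|x_1|+\delta)^{j-1}$. Thus $\lambda=\min(1,2/j)$. The exponent is $2/3$ for both $j=1$ and $j=2$, and it is $(j+2)/(2j+2)$ for larger $j$.

### 3.2. The best coefficient of a given rank

**Example 3 (Nilpotent groups).** Let $2\le k<d$ and $r=r(k,d)$. Since $n_k(r-1)<d\le n_k(r)$, we can divide the free nilpotent Lie algebra by a subspace of its top layer to obtain an algebra of dimension $d$. Identify its group with $\mathbb R^d$ by exponential coordinates, and let the columns of $\sigma$ be the left-invariant fields of the $k$ generators.

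These fields are polynomial, and their brackets of length at most $r$ span $\mathbb R^d$ everywhere. So $\sigma$ is tame of step $r$. Its top $k\times k$ block is the identity, so the first $k$ columns of $\sigma\sigma^\top$ are those of $\sigma$. Hence $\sigma\sigma^\top$ is also tame of step $r$.

Theorems 4(b) and 6(b), with $A$ an even integer, now give the following.

**Corollary 7 (Optimal modulus at rank $k$).** *Let $2\le k<d$ and $r=r(k,d)$. There is a polynomial coefficient $m$ of rank $k$ such that, for every regular target and all small $s$,*
$$c\,s^{r/(2r-1)}\le\omega_m(s)\le C\,s^{r/(2r-1)}.$$
*It may be chosen either to have $k$ columns or to be symmetric and positive semidefinite. No coefficient of rank at most $k$ has a modulus of smaller order, for any regular target.*

For rank two, the optimal exponents begin as follows.

| $d$ | 3 | 4–5 | 6–8 | 9–14 | 15–23 | 24–41 | 42–71 | 72–127 |
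|---|---|---|---|---|---|---|---|---|
| exponent | 2/3 | 3/5 | 4/7 | 5/9 | 6/11 | 7/13 | 8/15 | 9/17 |

Since $n_k(2)=k(k+1)/2$, a rank of about $\sqrt{2d}$ attains the exponent $2/3$. Rank $d-1$ does no better.

## 4. Connections and conclusions

**Stein discrepancies.** The closest work is [1]. Further Stein factor bounds appear in [5, 6]. Kernel diffusion discrepancies were shown to separate distributions for invertible $m$ in [3, Prop. 1], and their control of Wasserstein convergence is studied in [4]. See [7] for a recent account. We know of no earlier determination of the exponent for a singular coefficient, and no earlier optimization over the rank.

**Subelliptic estimates.** Moving in missing directions by composing flows is Hörmander's idea [8]. The sharp gain of $1/r$ derivatives is due to Rothschild and Stein [9]. Fefferman and Phong [10] related the gain to the thickness of control balls, whose geometry is described in [11]. Theorem 4(b) is the bound that this theory suggests. Those estimates are governed by the worst point. Theorem 5 differs because $Q$ is a positive measure near $P$, so a degenerate region counts only in proportion to its mass. Other averages of control-ball geometry govern singular Weyl laws [16], and step-dependent obstructions for a different problem, the stability of transport maps, appear in [17].

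**Borrowed tools.** We use the chronological expansion of flows [13], a finite-dimensional form of Malliavin integration by parts [12], a commutator estimate in the manner of Friedrichs [14], and the Poisson coupling of densities [15]. Appendix D is a mass-transport argument in the sense of [19].

**Limitations.** Our constants are not explicit. The weighted coefficients are generally not Lipschitz, and we use only their operators, not the associated processes. Theorem 5 does not resolve subpolynomial factors. We do not determine the best exponent at rank one.

## Appendix A. Flows and random paths

Fix $r\ge1$. Let $X_1,\dots,X_l$ be smooth fields which, with each of their derivatives, are $O(\langle x\rangle^{-q})$ for some $q\ge0$. Put
$$w(x,\delta)=\delta\Lambda_X(x,\delta),\qquad\operatorname{err}(x,\delta)=(\delta\langle x\rangle^{-q})^{r+1}.$$
The function $\Lambda_X$ is bounded, nondecreasing in $\delta$, and Lipschitz in $x$ uniformly in $\delta$.

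A *path* is a map $\Phi=e^{t_LX_{j_L}}\circ\dots\circ e^{t_1X_{j_1}}$, and its *duration* is $\sum|t_i|$. For paths of duration at most one, Grönwall's inequality bounds each derivative of $\Phi$ and $\Phi^{-1}$ of positive order, uniformly in $L$. Also $|\Phi x-x|\le C\langle x\rangle^{-q}\sum|t_i|$. Write $\Phi^*V=(D\Phi)^{-1}V\circ\Phi$ for the pullback of a field.

**Lemma 8 (Slow variation).** *If $\Phi$ has duration at most $T\delta\le1$, then*
$$w(\Phi x,\delta)\le C_T\big(w(x,\delta)+\operatorname{err}(x,\delta)\big).$$

*Proof.* Integrate the identity $\frac d{ds}(e^{sX}\circ\Psi)^*V=(e^{sX}\circ\Psi)^*[X,V]$ repeatedly along the path, stopping at brackets of length $r+1$. This gives
$$\delta^{|I|}\Phi^*X_I(x)=\sum_{|J|\le r}a_{IJ}\,\delta^{|J|}X_J(x)+O(\operatorname{err}(x,\delta)),\qquad|a_{IJ}|\le C_T.$$
Let $\xi$ attain the minimum in $\Lambda_X(x,\delta)$. Test the minimum at $\Phi x$ with $(D\Phi)^{-\top}\xi$, whose length is bounded below. ∎

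Let $\mathfrak f$ be the free nilpotent Lie algebra of step $r$ on generators $\mathsf e_1,\dots,\mathsf e_l$, with a fixed inner product. Define the linear map
$$M=M(x,\delta):\mathfrak f\to\mathbb R^d,\qquad M\mathsf e_I=\delta^{|I|}X_I(x)\quad(|I|\le r).$$
The $\mathsf e_I$ span $\mathfrak f$, so $\min_{|\xi|=1}|M^\top\xi|$ is comparable to $w(x,\delta)$.

**Lemma 9 (A family of paths).** *There are indices $j_1,\dots,j_L$, a closed ball $O\subset\mathbb R^L$, and surjective linear maps $\Pi(t):\mathbb R^L\to\mathfrak f$, polynomial in $t\in O$, with the following property. For small $\delta$, the paths $\Phi_t=\Phi_t^\delta=e^{\delta t_LX_{j_L}}\circ\dots\circ e^{\delta t_1X_{j_1}}$ satisfy*
$$\nabla_t\Phi_t(x)=D\Phi_t(x)\,\big(M\Pi(t)+\mathcal E\big),\qquad|\mathcal E|+|\nabla_t\mathcal E|\le C\operatorname{err}(x,\delta).\tag{3}$$

*Proof.* Let the $i$th column of $\Pi(t)$ be
$$e^{t_1\operatorname{ad}\mathsf e_{j_1}}\cdots e^{t_{i-1}\operatorname{ad}\mathsf e_{j_{i-1}}}\mathsf e_{j_i}.$$
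Let $\Gamma$ be the group generated by the maps $e^{t\operatorname{ad}\mathsf e_j}$. The span of the vectors $\gamma\mathsf e_j$, $\gamma\in\Gamma$, contains the generators and is invariant under each $\operatorname{ad}\mathsf e_j$. It is therefore $\mathfrak f$.

Choose a basis $\gamma_1\mathsf e_{i_1},\gamma_2\mathsf e_{i_2},\dots$. Concatenate a word for $\gamma_1$, the letter $i_1$ with time zero, a word for $\gamma_1^{-1}\gamma_2$, the letter $i_2$ with time zero, and so on. At the resulting $t$, the map $\Pi(t)$ is onto, and it remains so on a small ball $O$.

We have $(D\Phi_t)^{-1}\partial_{t_i}\Phi_t=\delta\,\Psi^*X_{j_i}$, where $\Psi$ consists of the first $i-1$ flows. Expand $\Psi^*X_{j_i}(x)$ to degree $r-1$ in the variables $\delta t$. The Taylor polynomial, multiplied by $\delta$, is the $i$th column of $M\Pi(t)$. Derivatives of order $r$ are sums of brackets of $r+1$ pulled-back fields, so they are $O(\langle x\rangle^{-q(r+1)})$. Taylor's theorem gives both bounds on $\mathcal E$. ∎

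Fix a smooth probability density $\eta$ supported in the interior of $O$, and fix $T\ge1$ such that each $\Phi_t^\delta$ has duration at most $T\delta$. A superscript $+$ will denote the Moore–Penrose right inverse of a surjective map.

## Appendix B. Proof of Theorem 4

All exponents of $\langle x\rangle$ introduced in this appendix depend only on $m_0$.

### B.1. Normalization and integration by parts

Set $X_j=\langle x\rangle^{-b}Y_j$, with $b$ to be chosen, and $q=b-B$. Induction on $|I|$ gives
$$X_I=\langle x\rangle^{-b|I|}\Big(Y_I+\sum_{|J|<|I|}u_{IJ}Y_J\Big),$$
where $u_{IJ}$ and its derivatives are $O(\langle x\rangle^{B(|I|-|J|)})$. This system is triangular. Hence, for some $B'\ge0$ independent of $b$,
$$c\langle x\rangle^{-br-B'}\Lambda_Y\le\Lambda_X\le C\langle x\rangle^{B'}\Lambda_Y.$$
By Hölder's inequality and (1), replacing $Y$ by $X$ leaves $\lambda$ unchanged.

Take $b=B(r+2)+B'+1$ and $A_1=br+B'+B$. Then $q\ge1$ and
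$$\Lambda_X(x,\delta)\ge c\,\delta^{r-1}\langle x\rangle^{-A_1},\qquad\operatorname{err}(x,\delta)\le C\delta\,w(x,\delta).\tag{4}$$

Let $\delta\le\delta_0$, with $\delta_0$ small, and let $\Psi$ be a path of duration at most $2T\delta$. The score grows at most linearly and $q\ge1$. Applying also Lemma 8 to $\Psi$ and $\Psi^{-1}$, we obtain
$$\langle\Psi x\rangle\asymp\langle x\rangle,\qquad p(\Psi x)\asymp p(x),\qquad\Lambda_X(\Psi x,\delta)\asymp\Lambda_X(x,\delta).\tag{5}$$

By (3) and (4), $|\mathcal E\Pi^+M^+|\le C\delta\le1/2$. So the matrix
$$W=\Pi^+M^+(I+\mathcal E\Pi^+M^+)^{-1}$$
satisfies $D\Phi_t=(\nabla_t\Phi_t)W$ and $|W|+|\nabla_tW|\le C/w(x,\delta)$. Let $W_i$ be its $i$th column. For smooth $\kappa(t,x)$ vanishing when $t\notin\operatorname{supp}\eta$, integration by parts gives
$$\partial_{x_i}\int u(\Phi_tx)\,\kappa\,dt=\int u(\Phi_tx)\,\big(\partial_{x_i}\kappa-\operatorname{div}_t(\kappa W_i)\big)\,dt.\tag{6}$$
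This holds for smooth $u$, and for continuous $u$ by approximation. At $\delta=\delta_0$, every derivative of $W$ in $(t,x)$ grows at most polynomially in $x$.

### B.2. Smooth data

**Lemma 10.** *Suppose that $\int F=0$ and $|\partial^\nu F|\le\langle x\rangle^ap$ for $|\nu|\le r+1$. Then $F=\sum_j\operatorname{div}(\psi_jX_j)$, where $|\partial^\nu\psi_j|\le C\langle x\rangle^{a'}p$ for $|\nu|\le2$ and $a'$ depends only on $a$ and $m_0$.*

*Proof.* The field $V_0(x)=-x\int_1^\infty F(tx)\,t^{d-1}dt$ has divergence $F$ away from the origin. By (1), its derivatives of order at most $r+1$ are $O(\langle x\rangle^{a+1}p)$ on $|x|\ge1$.

Let $\chi$ be smooth, zero on $|x|\le1$ and one on $|x|\ge2$. Then $F-\operatorname{div}(\chi V_0)$ is supported in $|x|\le2$, is bounded in $C^{r+1}$, and has integral zero. Integrating one variable at a time writes it as the divergence of a field that is bounded in $C^{r+1}$ and supported in a fixed cube. Thus $F=\operatorname{div}V$, where $V$ obeys the bounds of $V_0$ on all of $\mathbb R^d$.

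Use the right inverse of the matrix $(X_I)_{|I|\le r}$ to write $V=\sum v_IX_I$. By (4), this costs only a power of $\langle x\rangle$. The operators $D_Xu=\operatorname{div}(uX)$ satisfy $D_{[X,X']}=D_XD_{X'}-D_{X'}D_X$. Hence each $D_{X_I}v_I$ is a sum of terms $D_{X_j}\psi$, where $\psi$ involves at most $r-1$ derivatives of $v_I$. ∎

### B.3. Stein factors

Put $\delta_n=2^{-n}\delta_0$. For a positive function $\varrho$, let $\varrho_n(x)$ be the infimum of $\varrho(\Psi x)$ over paths $\Psi$ of duration at most $2T\delta_n$.

**Proposition 11.** *Let $0<\zeta<1$ and $N=\lceil\log_2(1/\zeta)\rceil$. Let $\varrho\ge\zeta$ be continuous, and let $h$ be smooth with $|\nabla h|\le1$ and $|\nabla^2h|\le1/\varrho$. Then $\mathcal T_mg=h-\mathbb E_Ph$ has a solution with*
$$\|g\|\le C\sup_x\,\langle x\rangle^{A_2-A}\,\Sigma(x),\qquad\Sigma(x)=1+\sum_{n<N}\min\Big\{\frac1{\Lambda_X(x,\delta_n)},\frac{\delta_n}{\varrho_n(x)}\Big\}.$$
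*Here $A_2$ depends only on $m_0$, and $C$ is independent of $h$, $\varrho$ and $\zeta$.*

*Proof.* Let paths act on densities by $\Psi^\sharp F=(F\circ\Psi)\det D\Psi$, and define
$$\mathsf K_n=\int(\Phi_t^{\delta_n})^\sharp\,\eta(t)\,dt.$$
These operators preserve integrals. For a single flow,
$$(e^{tX})^\sharp F-F=\operatorname{div}\Big(X\int_0^t(e^{sX})^\sharp F\,ds\Big).$$
Telescoping along $\Phi_t^{\delta_n}$ and averaging over $t$ gives
$$F-\mathsf K_nF=\sum_j\operatorname{div}(X_j\,\mathsf L_{n,j}F).$$
Here $\mathsf L_{n,j}$ integrates $\Psi^\sharp$ over paths of duration at most $T\delta_n$, against a signed measure of total variation at most $T\delta_n$.

Take $F=p(h-\mathbb E_Ph)$. Set $F_{N+1}=F$ and $F_n=\mathsf K_nF_{n+1}$ for $0\le n\le N$. Then
$$F=F_0+\sum_{n=0}^N\sum_j\operatorname{div}(X_j\psi_{n,j}),\qquad\psi_{n,j}=\mathsf L_{n,j}F_{n+1}.\tag{7}$$

*First bound.* Since the score is Lipschitz,
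$$|F|+|\nabla F|\le C\langle x\rangle^2p,\qquad|\nabla^2F|\le C\langle x\rangle^3p\,(1+1/\varrho).$$
Hessian bounds are understood almost everywhere. Each $F_n$ is an average of $\Psi^\sharp F$ over paths of duration at most $2T\delta_n$. By (5), $|F_n|+|\nabla F_n|\le C\langle x\rangle^2p$ uniformly in $n$. Likewise, $\psi_{n,j}$ integrates $\Psi^\sharp F$ over paths of duration at most $2T\delta_n$, so
$$|\psi_{n,j}|+|\nabla\psi_{n,j}|\le C\delta_n\langle x\rangle^2p,\qquad|\nabla^2\psi_{n,j}|\le C\delta_n\langle x\rangle^3p\,(1+1/\varrho_n).$$
This suffices for $n=N$, because $\delta_N\le\zeta$.

*Second bound.* Let $n<N$. Each first derivative of $F_{n+1}=\mathsf K_{n+1}F_{n+2}$ is a sum of integrals of the type differentiated in (6). In them, $u$ is $F_{n+2}$ or one of its first derivatives, and $\kappa$ is bounded in $C^1$. Therefore
$$|\nabla^2F_{n+1}|\le C\langle x\rangle^2p\,/\,w(x,\delta_{n+1}).$$
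Since $w(x,\delta_{n+1})\ge2^{-r}w(x,\delta_n)$, (5) gives
$$|\nabla^2\psi_{n,j}|\le C\langle x\rangle^2p\,/\,\Lambda_X(x,\delta_n).$$

*Remainder.* Apply (6) repeatedly to $F_0=\mathsf K_0F_1$. Its derivatives of order at most $r+1$ are bounded by $Cp$ times a fixed power of $\langle x\rangle$. Also $\int F_0=0$, so Lemma 10 applies to $F_0$.

Inserting these bounds in (7) gives $F=\sum_j\operatorname{div}(X_j\psi_j)$, with $|\partial^\nu\psi_j|\le C\langle x\rangle^ap\,\Sigma$ for $|\nu|\le2$ and a fixed $a$. The columns of $m$ are $\langle x\rangle^{A+b}X_j$. So $g_j=\psi_j/(p\langle x\rangle^{A+b})$ solves the Stein equation, and it has the stated bound with $A_2=a+2$. ∎

### B.4. Smoothing at a variable scale

Take $A_0=A_1+A_2$, and let $Q$ satisfy $S_m(Q)\le s$. Let $h$ and $\varrho\ge\zeta$ both be $1$-Lipschitz.

Choose a Whitney partition of unity $(\theta_i)$ subordinate to balls $B(x_i,\varrho(x_i)/4)$ of bounded overlap, with $|\partial^\nu\theta_i|\le C_\nu\varrho(x_i)^{-|\nu|}$ [18, Vol. I, Thm. 1.4.10]. Then $\tilde h=\sum_ih(x_i)\theta_i$ satisfies
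$$|h-\tilde h|\le\varrho/2,\qquad|\nabla\tilde h|\le C,\qquad|\nabla^2\tilde h|\le C/\varrho.$$
Let $g$ be the solution for $\tilde h$ from Proposition 11. Since $Q$ is positive and $\varrho$ is $1$-Lipschitz,
$$\mathbb E_Qh-\mathbb E_Ph\le\|g\|s+\tfrac12(\mathbb E_Q\varrho+\mathbb E_P\varrho)\le\|g\|s+\mathbb E_P\varrho+\tfrac12W_1(Q,P).$$
Take the supremum over $h$ and absorb the last term. This gives
$$W_1(Q,P)\le Cs\,\sup_x\langle x\rangle^{-A_1}\Sigma(x)+2\,\mathbb E_P\varrho.\tag{8}$$

*Part (b).* Take $\varrho\equiv\zeta$. By (4),
$$\langle x\rangle^{-A_1}\Sigma(x)\le1+C\sum_n\min\{\delta_n^{1-r},\delta_n/\zeta\}\le C\zeta^{1/r-1}.$$
Choose $\zeta=s^{r/(2r-1)}$ in (8).

*Part (a).* For $\tau>0$, let $\Delta_\tau(x)$ be the length of the interval $\{\delta\in(0,1]:\Lambda_X(x,\delta)\le\tau\}$. Take $\zeta=s$, fix $\tau<1$, and set
$$\varrho(x)=s+\sup_y\big(\tau\Delta_\tau(y)-|x-y|\big).$$
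This function is $1$-Lipschitz. Only points with $|x-y|\le\tau$ matter in the supremum, and $\Lambda_X$ is Lipschitz in $x$. Hence
$$s+\tau\Delta_\tau\le\varrho\le s+\tau\Delta_{C\tau}.$$
For $t<\lambda$, Markov's inequality gives
$$\mathbb E_P\varrho\le s+\tau\Pr\{\Lambda_X(Z,U)\le C\tau\}\le s+C_t\tau^{1+t}.$$

Every term of $\Sigma(x)$ is at most $C/\tau$. This is clear when $\Lambda_X(x,\delta_n)\ge c\tau$. Otherwise, if $c$ is small enough, (5) gives $\Lambda_X(\Psi x,\delta_n)\le\tau$ for all paths in the definition of $\varrho_n$, and so $\varrho_n(x)\ge\tau\delta_n$.

Thus (8) yields $W_1(Q,P)\le C\tau^{-1}s\log(1/s)+C_t\tau^{1+t}$. Choose $\tau=(s\log(1/s))^{1/(2+t)}$. ∎

## Appendix C. Proofs of Theorems 5, 6(a) and 6(b)

### C.1. A local construction

The next proposition uses Appendix A with $q=0$. It needs no bracket condition.

**Proposition 12.** *There are $c,C,\delta_0>0$, depending only on $r$ and the fields $X_j$, with the following property. Let $\delta\le\delta_0$ and $\delta^{r+1}\le\epsilon\le\delta$. Let $E$ be a bounded Borel set of positive measure on which $w(\cdot,\delta)\le\epsilon$. Let $\mathcal B$ be a ball containing the $C\delta$-neighborhood of $E$, and put $p_0=\inf_{\mathcal B}p$. Suppose that $m_j=\mu X_j$ on $\mathcal B$ for a scalar function $\mu$, and that*
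$$\|p\|_{\mathcal B}+\|p\mu\|_{\mathcal B}\le Hp_0,\qquad H\epsilon\le1.$$
*Then, with $v=\epsilon p_0|E|$,*
$$\omega_m\big(CH(\epsilon/\delta)\,v\big)\ge cv.$$

*Proof.* Let $\varphi$ be an even smooth probability density supported in the unit ball, and put $\varphi_\rho=\rho^{-d}\varphi(\cdot/\rho)$. Draw $\theta=(t,z)$ with density $\eta(t)\varphi(z)$, and set $\Theta_\theta(y)=\Phi_t^\delta(y)+\epsilon z$. Let $k_y$ be the density of $\Theta_\theta(y)$, and put $\chi(y)=\int_Ek_y\le1$. Each $\Theta_\theta$ is a diffeomorphism with Jacobian comparable to one, so $\int\chi\asymp|E|$.

*Step 1: the kernels vary slowly along the columns.* Let $V$ be one of the fields $\delta X_j$, or a constant field $\epsilon u$ with $|u|\le1$. We claim that
$$\int\!\!\int_E|V(y)\cdot\nabla_yk_y(x)|\,dx\,dy\le C|E|.\tag{9}$$
Note that $\delta X_j=M\mathsf e_j$. By (3), $D\Theta_\theta\,V=(\nabla_\theta\Theta_\theta)\,W$, where in the two cases
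$$W=\big(\Pi^+\mathsf e_j,\ -\epsilon^{-1}D\Phi_t\,\mathcal E\,\Pi^+\mathsf e_j\big),\qquad W=(0,\ D\Phi_t\,u).$$
Since $\delta^{r+1}\le\epsilon$, both $W$ and $\operatorname{div}_\theta W$ are bounded. Integration by parts in $\theta$ shows that the measure $|V\cdot\nabla_yk_y|\,dx$ is at most $C$ times the image of Lebesgue measure on $O\times B(0,1)$ under $\theta\mapsto\Theta_\theta(y)$. Evaluate on $E$ and integrate in $y$ to obtain (9).

*Step 2: the kernels are thin.* Write $y\sim y'$ if $k_yk_{y'}\not\equiv0$. Suppose that $\chi(y')>0$. Then some $\Phi_t(y')$ is within $\epsilon$ of $E$. The Lipschitz property of $w$ and Lemma 8 give $w(y',\delta)\le C\epsilon$. Let $\xi$ attain the minimum in $\Lambda_X(y',\delta)$.

If $y\sim y'$, then $y=\Phi_t^{-1}\Phi_{t'}(y')+O(\epsilon)$ for some $t,t'\in O$. The Baker–Campbell–Hausdorff formula with Taylor remainder [11, Appendix] gives
$$\Phi_t^{-1}\Phi_{t'}(y')=e^{V}y'+O(\delta^{r+1}),\qquad V=\sum_{|I|\le r}a_I\delta^{|I|}X_I,\quad|a_I|\le C.$$
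This field $V$ is $C\delta$-Lipschitz, so $|e^Vy'-y'-V(y')|\le C\delta|V(y')|$. Also $|\xi\cdot V(y')|\le C\epsilon$. It follows that
$$|\xi\cdot(y-y')|\le C\epsilon+C\delta|y-y'|.$$
Take $\rho=C_1\epsilon$, with $C_1$ large and $\delta_0$ small. Then
$$\int\varphi_\rho(y-y')\,\mathbf 1_{y\sim y'}\,dy\le C(C_1^{-1}+\delta)\le\tfrac1{20}\qquad\text{whenever }\chi(y')>0.\tag{10}$$

*Step 3: a random oscillation.* Take a Poisson process with Lebesgue intensity on $E\times(0,\infty)$. Let $N(y)$ count its points below the graph of $k_y$, and put
$$G(y)=\mathbf 1\{N(y)=0\}-e^{-\chi(y)}.$$
Then $|G|\le1$, and $G$ vanishes outside the $C\delta$-neighborhood of $E$. Since $N(y)$ is Poisson with mean $\chi(y)\le1$,
$$\mathbb EG(y)=0,\qquad\mathbb EG(y)^2\ge\chi(y)/5,\qquad\mathbb E|G(y)|\le2\chi(y).$$
The values $G(y)$ and $G(y')$ are independent unless $y\sim y'$. Hence $|\mathbb E\,G(y)G(y')|\le2\chi(y')\mathbf 1_{y\sim y'}$, and (10) gives
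$$\mathbb E\int G\,(G-\varphi_\rho*G)\ge\tfrac1{10}\int\chi\ge c|E|.\tag{11}$$
Moreover, $\mathbb E|G(y)-G(y')|\le2\int_E|k_y-k_{y'}|$. So for the fields $V$ of Step 1, (9) gives
$$\mathbb E\|G\circ e^{sV}-G\|_{L^1}\le C|s|\,|E|\qquad(|s|\le1).\tag{12}$$

Set $f=\frac14(G-\varphi_\rho*G)$ and $h=\varphi_{\epsilon/C_2}*G$. By (12), $\mathbb E\|G-h\|_{L^1}\le C|E|/C_2$. For large $C_2$, (11) then gives $\mathbb E\int fh\ge c|E|$. Note that $|f|\le1/2$, $|h|\le1$ and $|\nabla h|\le C/\epsilon$.

*Step 4: testing the oscillation.* Define
$$D=\|G\|_{L^1}+\sum_j\liminf_{n\to\infty}n\,\|G\circ e^{-\delta X_j/n}-G\|_{L^1}.$$
By (12) and Fatou's lemma, $\mathbb ED\le C|E|$. For $u\in C^1$, differentiating $\int u\,(G\circ e^{-s\delta X_j})$ at $s=0$ gives
$$\delta\,\Big|\int G\operatorname{div}(uX_j)\Big|\le D\sup|u|,$$
where the supremum is over any neighborhood of the support of $G$.

Let $\|\gamma\|_{\mathcal B}\le1$. Since $\varphi$ is even, $|\gamma-\varphi_\rho*\gamma|\le C\epsilon^2$ near the support of $G$. Write
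$$\gamma X_j-\varphi_\rho*(\gamma X_j)=(\gamma-\varphi_\rho*\gamma)X_j+\mathcal C,$$
$$\mathcal C(y)=\int\varphi_\rho(z)\,\gamma(y-z)\big(X_j(y)-X_j(y-z)\big)\,dz.$$
The $y$-divergence of $\gamma(y-z)(X_j(y)-X_j(y-z))$ is a linear function of $z$ plus $O(|z|^2)$. The linear part integrates to zero, so $|\operatorname{div}\mathcal C|\le C\epsilon^2$. Moving the convolution from $G$ to the test function now gives
$$\Big|\int f\gamma\Big|+\delta\,\Big|\int f\operatorname{div}(\gamma X_j)\Big|\le C\epsilon^2D.\tag{13}$$

Comparing expectations, some realization has $\int fh\ge c(|E|+D)$. Fix it, and multiply $f$ by $|E|/(|E|+D)$. Then $\int fh\ge c|E|$, and (13) holds with $|E|$ in place of $D$.

*Step 5: the sample.* Let $Q=(1+f)P/(1+\mathbb E_Pf)$. Using $S_m(P)=0$ and (13) with $\gamma$ proportional to $p\mu g_j$, we get
$$S_m(Q)\le CH\epsilon^2\delta^{-1}p_0|E|.$$
Similarly, $|\mathbb E_Pf|\le CH\epsilon^2p_0|E|\le C\epsilon p_0|E|$.

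The function $\tilde h=hp_0/p$ is bounded by one and is $C/\epsilon$-Lipschitz. If $\delta_0$ is small, then
$$\mathbb E_Q\tilde h-\mathbb E_P\tilde h=\frac{p_0\int fh-\mathbb E_P\tilde h\;\mathbb E_Pf}{1+\mathbb E_Pf}\ge c\,p_0|E|.$$
Hence $W_1(Q,P)\ge cv$, and (2) completes the proof. ∎

### C.2. Proof of Theorem 5

Theorem 4(a) gives $\alpha(m)\ge(1+\lambda)/(2+\lambda)$. Since $\alpha(m)\le1$, we may assume $\lambda<\infty$. Use the fields $X_j$ of Appendix B, and fix $t>\lambda$. Along some sequence $\tau\to0$,
$$\Pr\{\Lambda_X(Z,U)\le\tau\}\ge3\tau^t,$$
since otherwise all negative moments of order less than $t$ would be finite.

Fix a small $\vartheta>0$ and put $R=\tau^{-\vartheta}$. For small $\tau$, the events $|Z|>R$ and $U\le\tau^t$ each have probability at most $\tau^t$. Hence some $\delta\in[\tau^t,1]$ satisfies
$$\delta\,P\{x:|x|\le R,\ \Lambda_X(x,\delta)\le\tau\}\ge\tau^t/\log(\tau^{-t}).$$
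Cover $B(0,R)$ by $CR^{2d}$ balls of radius $1/R$. The part $E$ of this set that lies in one of these balls has
$$\delta\,P(E)\ge\tau^tR^{-2d-1}.$$

Since $E$ is nonempty, (4) gives $\delta^{r-1}\le C\tau R^{A_1}$. For small $\vartheta$ and $\tau$, this forces $r\ge2$ and $\delta\le\tau^{1/r}=o(1/R)$. Thus $\epsilon=\tau\delta$ lies between $\delta^{r+1}$ and $\delta$.

Let $\mathcal B$ be the concentric ball of radius $2/R$, on which $p\asymp p_0$. Proposition 12 applies with $\mu=\langle x\rangle^{A+b}$ and $H=CR^{A+b+2}$, since $H\tau\to0$ for small $\vartheta$. It gives
$$\omega_m(CH\tau v)\ge cv,\qquad c\,\tau^{1+t}R^{-2d-1}\le v\le1.$$

Suppose that $\omega_m(s)=O(s^\alpha)$ with $0<\alpha\le1$. Then $v^{1-\alpha}\le C(H\tau)^\alpha$. Letting $\tau\to0$ and then $\vartheta\to0$ gives $(1+t)(1-\alpha)\ge\alpha$, that is, $\alpha\le(1+t)/(2+t)$. Finally, let $t\downarrow\lambda$. ∎

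### C.3. Proof of Theorem 6(a) and (b)

In both parts we fix a ball $\mathcal B$, and let $X_j$ be $m_j$ times a smooth compactly supported function that equals one on $\mathcal B$. Then $\mu=1$, and $H$ and $p_0$ are constants.

For (a), center $\mathcal B$ at a point $x_0$ where $m$ has rank less than $d$. Take $r=1$ and $E=B(x_0,\delta)$. On $E$ we have $w\le\epsilon:=C\delta^2$. Proposition 12 gives $\omega_m(C\delta^{d+3})\ge c\delta^{d+2}$ for all small $\delta$.

For (b), choose $\mathcal B$ in the given open set so that every column is a smooth combination of the same $k'\le k$ columns on $\mathcal B$. This is possible near a point where the rank is maximal within that set. At each point of $\mathcal B$, the brackets of length at most $r-1$ then span a space of dimension at most $n_k(r-1)<d$.

Taking $\xi$ orthogonal to that space gives $w\le\epsilon:=C\delta^r$ on $\mathcal B$. Let $E$ be a fixed smaller concentric ball. Proposition 12 gives $\omega_m(C\delta^{2r-1})\ge c\delta^r$ for all small $\delta$. ∎

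## Appendix D. Proof of Theorem 6(c)

The case $m\equiv0$ is trivial. Otherwise, let $\Omega$ be the set of pairs $(x,v)$ with $m(x)\ne0$ and $v$ a unit vector in the range of $m(x)$. This is a double cover of $\{m\ne0\}$. It carries the lift $\hat P$ of $P$ and the smooth vector field $v$.

Let $\phi_s$ be the maximal flow of $v$, and let $x_s$ be the base point of $\phi_sz$. The Jacobian of $\phi_s$ with respect to $\hat P$ is
$$J_s(z)=\exp\int_0^s\big(p^{-1}\operatorname{div}(pv)\big)(\phi_uz)\,du.$$
Set $J_s=0$ where the flow is undefined. Since $\int J_s\,d\hat P\le2$, the function $s\mapsto J_s(z)$ is locally integrable on $\mathbb R$ for almost every $z$.

Fix $L\ge1$. For $0<b<L$, define
$$I(z,b)=\int_{b-L}^bJ_s(z)\,ds,\qquad Q_{z,b}=\frac1{I(z,b)}\int_{b-L}^bJ_s(z)\,\delta_{x_s}\,ds.$$
Since $mg=(v\cdot mg)\,v$, we have
$$\frac d{ds}\big[J_s\,(v\cdot mg)(\phi_sz)\big]=J_s\,\mathcal T_mg(x_s).$$

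If the trajectory ends at a finite time $s_*$, then $x_s$ converges to a zero of $m$, so $|m(x_s)|\le C|s_*-s|$. Integrability of $J$ then forces $J_s|m(x_s)|\to0$ along a subsequence. Such endpoints contribute no boundary term, and therefore
$$S_m(Q_{z,b})\le\frac{J_b\,|m(x_b)|+J_{b-L}\,|m(x_{b-L})|}{I(z,b)}.$$

In the first term, substitute $z'=\phi_bz$ and use $J_s(z)=J_{s-b}(z')/J_{-b}(z')$. This gives
$$\int_0^L\!\!\int\frac{J_b\,|m(x_b)|}{I(z,b)}\,d\hat P(z)\,db=\int|m|\;\frac{\int_0^LJ_{-b}(z')\,db}{\int_{-L}^0J_s(z')\,ds}\,d\hat P(z')=2\,\mathbb E_P|m|.$$
The second term is handled in the same way. Hence some $Q=Q_{z,b}$ has $S_m(Q)\le C/L$.

This $Q$ is supported on a curve of length at most $L$. For $\rho\le1$, the $\rho$-neighborhood of the curve has volume at most $CL\rho^{d-1}$. With $\rho=cL^{-1/(d-1)}$, it misses half of the unit ball. Testing against the distance to the curve gives $W_1(Q,P)\ge cL^{-1/(d-1)}$, and (2) completes the proof. ∎
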